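# The price of not knowing the weights in two-sample tests for binary and time-to-event outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests that combine a difference of proportions with a weighted Kaplan–Meier statistic attain the local power envelope when their weights suit the treatment effect. We determine how much larger a trial must be, in the worst case, when the effect is unknown. We assume independent censoring, survival curves that do not cross, and a correlation between the endpoints bounded away from −1. We use local alternatives, and let the sample size grow before the comparison window does. Let $r$ be the ratio of the variances of the log survival ratio estimate at the two ends of the window. Up to powers of $\log\log r$, the smallest worst-case sample size factor is $(\log r)^{1/2}$ for tests that hold their level under equality of the groups. It is $(\log r)^{4/7}$ for tests that also hold it when the treatment is harmful, and $(\log r)^{2/3}$ for tests that are monotone in the estimated effects. Thus, as $r\to\infty$, every monotone combination of nonnegatively weighted statistics, including their supremum over all weights, has a suboptimal rate. The exponent $4/7$ is attained by learning signed weights from half of the sample.

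## 1. Introduction

Cancer trials often record both tumor response and survival. At the planning stage it is rarely known which endpoint will respond more to treatment, or when the survival curves will separate. Bofill Roig and Gómez Melis (2020) proposed the $\mathcal L$-class of statistics for this setting. Its members add a difference of proportions to a weighted Kaplan–Meier statistic (Pepe and Fleming, 1989). With positive weights they are consistent against non-crossing alternatives, but their power depends on weights chosen in advance.

Several authors have let the data choose the survival weights. Shen and Cai (2001) maximized over a family of weighted Kaplan–Meier statistics. Uno et al. (2015) used the standardized observed difference as a weight. Brendel et al. (2014) and Ditzhaus and Pauly (2019) combined finitely many weighted logrank statistics and proved admissibility. For uncensored data, Behnen (1975) estimated monotone scores, and Groeneboom and Pyke (1983) found the null limit of such statistics. Kabluchko (2026) studied the conic geometry of Ornstein–Uhlenbeck spirals, which underlies the Gaussian null law of the supremum over all nonnegative weights. To our knowledge, the worst-case cost of learning the weights under non-crossing alternatives has not been determined.

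A second issue is the meaning of a rejection. Magirr and Burman (2019) stressed that a test calibrated under equality may declare a uniformly harmful treatment beneficial. The usual protection is monotonicity: improving the estimated effects should never undo a rejection (Dümbgen, 1995; Cohen and Sackrowitz, 1998).

The closest minimax results concern Gaussian sequences. Wei, Wainwright and Guntuboyina (2019) obtained squared separation rates $\sqrt d$ for an orthant and $\sqrt{\log d}$ for the monotone cone in dimension $d$. In both cases the likelihood ratio test is rate-optimal. In particular, for independent scalar endpoints, monotonicity and protection against harm cost nothing in rate. Juditsky and Nemirovski (2002) and Blanchard, Carpentier and Gutzeit (2018) treated convex null hypotheses with no sign restriction on the alternative.

In this paper we show that, for survival curves, protection against harm has a price and monotonicity has a strictly larger one. Under the assumptions of Section 3.1, the worst-case sample size factors are as follows, up to powers of $\log\log r$.

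| Requirement on the test | Factor as $r\to\infty$ |
|---|---|
| Level under equality | $(\log r)^{1/2}$ |
| Level under equality or harm | $(\log r)^{4/7}$ |
| Monotone, with level under equality | $(\log r)^{2/3}$ |

The first line follows by familiar methods and serves as a benchmark. The other two are the main results.

Section 2 introduces the statistics, and Section 3 states the theorems. Section 4 constructs the optimal tests, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Binary and survival test statistics

Consider a control group ($i=0$) and an intervention group ($i=1$) of sizes $n^{(i)}$, with $n=n^{(0)}+n^{(1)}$ and $n^{(i)}/n\to\pi^{(i)}\in(0,1)$. For each patient we observe a binary response $X$, a time $\tilde T=T\wedge C$ and $\delta=I\{T\le C\}$. Let $p^{(i)}$ be the response probability, $S^{(i)}$ the survival function, $\Lambda^{(i)}$ the cumulative hazard, and $y^{(i)}(t)=P(\tilde T\ge t)$. The curves are compared on $[\tau_0,\tau]$, and the hypotheses are

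$$
\begin{aligned}
\mathrm H_=&:\ p^{(1)}=p^{(0)}\ \text{ and }\ S^{(1)}=S^{(0)}\ \text{ on }[\tau_0,\tau],\\
\mathrm H_\le&:\ p^{(1)}\le p^{(0)}\ \text{ and }\ S^{(1)}\le S^{(0)}\ \text{ on }[\tau_0,\tau],\\
\mathrm H_\ge&:\ p^{(1)}\ge p^{(0)}\ \text{ and }\ S^{(1)}\ge S^{(0)}\ \text{ on }[\tau_0,\tau].
\end{aligned}
$$

The $\mathcal L$-class consists of the statistics

$$
\omega_bZ_{b,n}+\frac{\omega_s}{\hat\sigma_s}\sqrt{\frac{n^{(0)}n^{(1)}}{n}}\int_{\tau_0}^{\tau}\hat Q(t)\{\hat S^{(1)}(t)-\hat S^{(0)}(t)\}\,dt .
$$

Here $Z_{b,n}$ is the standardized difference of proportions, $\hat S^{(i)}$ is the Kaplan–Meier estimator, $\hat\sigma_s$ standardizes the survival term, and the weights $\omega_b,\omega_s,\hat Q$ are nonnegative.

We measure time by accumulated variance:

$$
A(t)=\sum_{i=0,1}(1-\pi^{(i)})\int_0^t\frac{d\Lambda^{(i)}}{y^{(i)}},\qquad r=\frac{A(\tau)}{A(\tau_0)} .
$$

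For equal, uncensored groups, $A=(1-S)/S$. So $r$ grows without bound as the window is extended towards the first events.

Let $t(u)$ be the first $t\ge\tau_0$ with $A(t)\ge uA(\tau_0)$. With hats denoting plug-in estimates, put

$$
Z_n(u)=\sqrt{\frac{n^{(0)}n^{(1)}}{n\hat A(\tau_0)}}\ \log\frac{\hat S^{(1)}(\hat t(u))}{\hat S^{(0)}(\hat t(u))},\qquad 1\le u\le\hat r .
$$

Fix an integer $L$ such that $\gamma=r^{1/L}\in[2,4]$. Thus $L$ is of order $\log r$. Divide $[1,r]$ into the blocks $I_j=[\gamma^{j-1},\gamma^j]$ and rescale each block:

$$
Z_{j,n}(s)=|I_j|^{-1/2}Z_n(\gamma^{j-1}+s|I_j|),\qquad 0\le s\le1,\quad j=1,\dots,L. \tag{1}
$$

In computing (1), $\gamma$ is replaced by $\hat r^{1/L}$.

## 3. Large sample results

### 3.1. Further notation and assumptions

Observations are independent, and identically distributed within groups. The model assumes that $T$ is independent of $C$ and has a continuous distribution. Unlike Bofill Roig and Gómez Melis, we do not also require $X$ to be independent of $C$.

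Fix observed-data laws $P=(P^{(0)},P^{(1)})$ satisfying $\mathrm H_=$, with common response probability $p^{(0)}\in(0,1)$. Assume that $S^{(i)}(\tau_0)<1$ and $y^{(i)}(\tau)>0$.

A *score* is a pair $h=(h^{(0)},h^{(1)})$ of bounded, mean-zero functions, viewed in $L^2(P^{(0)})\oplus L^2(P^{(1)})$. Under $P_{n,h}$, group $i$ has law $(1+h^{(i)}/\sqrt{n^{(i)}})\,dP^{(i)}$. These laws remain in the model, because they can be represented by independent $T$ and $C$ (Tsiatis, 1975).

The influence functions of $Z_{b,n}$ and $Z_n(u)$ are

$$
\psi_b=\frac{X-p^{(0)}}{\sqrt{p^{(0)}(1-p^{(0)})}}\Big(-\sqrt{\pi^{(1)}},\ \sqrt{\pi^{(0)}}\Big),\qquad
\psi_u=\frac{\big(\sqrt{\pi^{(1)}}\,\zeta^{(0)}_{t(u)},\ -\sqrt{\pi^{(0)}}\,\zeta^{(1)}_{t(u)}\big)}{\sqrt{A(\tau_0)}},
$$

where

$$
\zeta^{(i)}_t=\frac{\delta\, I\{\tilde T\le t\}}{y^{(i)}(\tilde T)}-\int_0^{t\wedge\tilde T}\frac{d\Lambda^{(i)}}{y^{(i)}} .
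$$

They are uniformly bounded, with $\|\psi_b\|=1$ and $\langle\psi_u,\psi_v\rangle=u\wedge v$.

Let $\mathcal K_s$ be the cone of integrals $\int\psi_u\,d\nu(u)$ over finite measures $\nu\ge0$ on $[1,r]$. Let $\mathcal K=\{a\psi_b+k:a\ge0,\ k\in\mathcal K_s\}$. Our last assumption is that, for a fixed $\rho\in[0,1)$,

$$
\langle\psi_b,k\rangle\ge-\rho\|k\|\qquad\text{for all }k\in\mathcal K_s. \tag{2}
$$

It holds with $\rho=0$ if the estimated response and survival differences are nonnegatively correlated at every time in the window.

### 3.2. Asymptotic distribution and power envelope

Write $g_h=\langle\psi_b,h\rangle$ and $\Delta_h(u)=\langle\psi_u,h\rangle$ for the local effects on response and survival. Let $\mathbb G$ be a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$. Then $W(u)=\mathbb G(\psi_u)$ is a Brownian motion observed on $[1,r]$. Let $f_j$ and $W_j$ be the rescalings of $\Delta_h$ and $W$ as in (1).

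**Lemma 3.1.** Under $P_{n,h}$, the vector $(Z_{b,n},Z_{1,n},\dots,Z_{L,n})$ converges weakly, in the uniform norm, to

$$
Z_b=g_h+\mathbb G(\psi_b),\qquad Z_j=f_j+W_j\quad(j=1,\dots,L).
$$

We call $h$ a *non-crossing alternative* if $g_h\ge0$ and $\Delta_h\ge0$. This is the local form of $\mathrm H_\ge$. We distinguish three classes of test sequences $(\varphi_n)$.

1. The class $\mathcal T_=$ requires $\limsup E_{n,h}\varphi_n\le\alpha$ whenever $g_h=0$ and $\Delta_h=0$.
2. The class $\mathcal T_\le$ requires the same bound whenever $g_h\le0$ and $\Delta_h\le0$.
3. The class $\mathcal T_\uparrow$ consists of the members of $\mathcal T_=$ with $\varphi_n=F(Z_{b,n},Z_{1,n},\dots,Z_{L,n})+o_P(1)$. Here $F$ takes values in $[0,1]$, is nondecreasing in the pointwise order, and is almost surely continuous at the limit in Lemma 3.1. It may depend on $P$.

We have $\mathcal T_\uparrow\subset\mathcal T_\le\subset\mathcal T_=$. The first two definitions allow any use of the data. The class $\mathcal T_\uparrow$ contains the $\mathcal L$-tests, their maximum and Bonferroni combinations, and the test based on their standardized supremum over all weights.

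The largest noncentrality obtainable by choosing weights is

$$
\mu(h)=\sup\{\langle k,h\rangle:\ k\in\mathcal K,\ \|k\|\le1\}.
$$

Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.2.** Under the conditions of Section 3.1, let $\mu(h)>0$. Every sequence in $\mathcal T_\le$ satisfies

$$
\limsup_n E_{n,h}\varphi_n\le\Phi(\mu(h)-z_\alpha).
$$

The bound is attained by a linear test with limit statistic $aZ_b+\int(\Delta_h+W)\,d\nu$, for some $a\ge0$ and $\nu\ge0$ depending on $P$ and $h$.

Thus the $\mathcal L$-class, completed to allow measures as weights, contains an optimal test for each known effect. The projection argument behind this fact is standard; see Romano, Shaikh and Wolf (2014) for finitely many inequalities.

### 3.3. Minimax rates

Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. For a class $\mathcal T$, let $\mathcal E(\mathcal T)$ be the infimum of those $x$ for which some sequence in $\mathcal T$ satisfies

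$$
\liminf_nE_{n,h}\varphi_n\ge1-\beta\quad\text{for every non-crossing alternative with }\mu(h)^2\ge x .
$$

An investigator who knows the effect needs $\mu(h)^2=(z_\alpha+z_\beta)^2$. Squared noncentrality is proportional to sample size. Hence $\mathcal E(\mathcal T)/(z_\alpha+z_\beta)^2$ is the worst-case sample size factor paid for not knowing the weights.

**Theorem 3.3.** There are positive constants $c,C,L_0$, depending only on $\alpha,\beta,\rho$, with the following property. Under the conditions of Section 3.1, if $L\ge L_0$ and $\lambda=\log_2L$, then

$$
c\,\lambda^{-1}L^{1/2}\ \le\ \mathcal E(\mathcal T_=)\ \le\ \lambda^4L^{1/2}, \tag{3}
$$

$$
c\,\lambda^{-2}L^{4/7}\ \le\ \mathcal E(\mathcal T_\le)\ \le\ \lambda^8L^{4/7}, \tag{4}
$$

$$
c\,\lambda^{-2}L^{2/3}\ \le\ \mathcal E(\mathcal T_\uparrow)\ \le\ C\,L^{2/3}. \tag{5}
$$

In particular, $\mathcal E(\mathcal T_\uparrow)/\mathcal E(\mathcal T_\le)=L^{2/21+o(1)}$ as $L\to\infty$. No smoothness bound is imposed on the survival difference.

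The tests attaining the upper bounds need no knowledge of $P$ beyond an admissible $L$. When $\log_2r$ is not an integer, $\lfloor\log_2\hat r\rfloor$ supplies one consistently.

## 4. On the choice of weights

We describe the tests through the limit variables of Lemma 3.1. They are applied to data by substituting $Z_{b,n}$ and $Z_{j,n}$.

### 4.1. Nonnegative weights

Let

$$
V=\Big\{\sum_{j=1}^L\big(\max_sZ_j(s)\big)_+^2\Big\}^{1/2},
$$

and let $v_0^2$ be the mean of $V^2$ when $f=0$, a continuous function of $\gamma$. Reject if $Z_b>z_{\alpha/2}$ or $V>v_0+C_1$, for a constant $C_1$ depending on $\alpha$. This test selects one time in each block and attains the upper bound in (5).

### 4.2. Signed weights

Split each group into two halves, as in Cox (1975). This gives independent copies $Z^-$ and $Z^+$ of the limit variables, with effects divided by $\sqrt2$. We learn weights from $Z^-$ and apply them to $Z^+$.

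Put $K=\lceil\lambda/2\rceil$. At level $k\in\{0,\dots,K\}$, write

$$
w=w_k=2^{-k},\qquad \mathcal G_k=\{0,w,\dots,1-w\},\qquad \nabla x(s)=x(s+w)-x(s).
$$

The intervals $[s,s+w]$, $s\in\mathcal G_k$, are the *cells* of level $k$. Our test rejects if one of the following events occurs at some level $k\le K$.

**(R0) Large differences.** $Z_b^+>\lambda$ or $\max_{j,s}Z_j^+(s)>\lambda$.

**(R1) Flat weights.** $w\sum_j\sum_{s\in\mathcal G_k}Z_j^+(s)>\lambda^2\sqrt L$.

**(R2) Signed weights.** $\min_{j,s}Z_j^+(s)\ge-\lambda$ and $U_k>\lambda^2\sqrt L$, where

$$
U_k=\sqrt w\sum_j\sum_{s\in\mathcal G_k}v\!\left(\frac{\nabla Z_j^-(s)}{\sqrt w}\right)\{Z_j^+(s)+Z_j^+(s+w)\},\qquad v(x)=1-\sqrt2\,e^{-x^2/2}.
$$

**(R3) Weights on visible peaks.** In block $j$, maximize $Z_j^-(s')-Z_j^-(s)$ over $s\in\mathcal G_k$ and $s'\in[s,s+w]$. Let $\hat s_j$ be the maximizing $s'$, and let $q_j=(\text{maximum}-\lambda\sqrt w)_+$. The event is

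$$
\sum_jq_jZ_j^+(\hat s_j)>\lambda(1+\|q\|_2).
$$

The essential step is (R2). If $G$ is standard normal, then

$$
E\,v(\eta+G)=\bar v(\eta):=1-e^{-\eta^2/4}\ge0. \tag{6}
$$

Individual weights can be negative, so their noise cancels where the effect is flat. Their means are nonnegative, so a harmful treatment gives $U_k$ a nonpositive mean.

A heuristic calculation explains the exponent. Suppose that each block contains a bump of height $M$ and width $w\ge M^2$. Per block, (R1) gains about $Mw$ and (R2) gains about $M^3/\sqrt w$. The hardest width is $w=M^{4/3}$, where both gains equal $M^{7/3}$. The noise has order $\sqrt L$, so detection requires $LM^{7/3}\gtrsim\sqrt L$, that is, $LM^2\gtrsim L^{4/7}$.

## 5. Discussion

When the effect is known, nonnegative weights lose nothing among tests that protect against harm. When it is unknown and the window is long, no monotone way of combining them attains the optimal rate. Monotonicity is therefore a more costly requirement than the protection that motivates it.

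The separation is asymptotic in $\log r$. It does not show that the test of Section 4.2 is preferable at the windows of ordinary trials, and we have not tuned its constants. The least favorable effects are small and short-lived, so smoothness restrictions may change the answer. The power guarantees do not cover crossing curves. The lower bounds concern the model of Section 3.1, and not submodels in which the response can be used to recover censored information.

Two questions remain open. One is the exact power of $\log L$ in (4). The other is the case $\tau_0=0$, where the effective window grows with the sample size.

## Supplementary Material

Below, $c$ and $C$ denote positive constants depending only on $\alpha,\beta,\rho$. After Section S1, all calculations take place in the Gaussian limit. The symbol $o(1)$ then refers to $L\to\infty$, uniformly in $P$ and in the effect.

### S1. Preliminaries

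**Proof of Lemma 3.1.** The Kaplan–Meier estimator is uniformly asymptotically linear on $[0,\tau]$, and $\hat A$ is uniformly consistent (Andersen et al., 1993, Section IV.3). The limit is uniformly continuous in the semimetric $|A(t)-A(t')|$, so estimating the time change has no asymptotic effect. The laws $P_{n,h}$ are locally asymptotically normal, with limiting likelihood ratio $\exp\{\mathbb G(h)-\|h\|^2/2\}$. Le Cam's third lemma gives the stated shifts. ∎

The tests we construct are almost surely continuous at the limit: their boundaries are null sets, and the maximizers in (R3) are almost surely unique. Their rejection probabilities therefore converge to the Gaussian ones.

Conversely, take any test sequence and finitely many scores. Along a subsequence, its rejection probabilities converge to those of a test in the Gaussian shift experiment (van der Vaart, 1998, Theorem 15.1). In that experiment, the total variation distance between shifts $h$ and $h'$ is at most $\|h-h'\|$.

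**Proof of Theorem 3.2.** For $a\ge0$ and $k=\int\psi_u\,d\nu\in\mathcal K_s$, assumption (2) gives

$$
\|a\psi_b+k\|^2\ge(1-\rho)(a^2+\|k\|^2),\qquad \|k\|\ge\nu[1,r]. \tag{7}
$$

By weak compactness of bounded sets of measures, $\mathcal K_s$ and $\mathcal K$ are closed. Their elements are bounded functions.

Let $k^*$ be the projection of $h$ on $\mathcal K$. Then $\|k^*\|=\mu(h)$, and the score $h-k^*$ has nonpositive inner product with $\psi_b$ and every $\psi_u$. A sequence in $\mathcal T_\le$ thus has level $\alpha$ at $h-k^*$. The Neyman–Pearson lemma for $h-k^*$ against $h$ gives the bound. The linear statistic with influence function $k^*/\|k^*\|$ attains it. ∎

**Block structure.** The processes $W_j-W_j(0)$ are independent standard Brownian motions. The variable $W_j(0)$ has variance in $[1/3,1]$ and is independent of the increments in block $j$. Also,

$$
0\le\operatorname{Cov}\{W_j(s),W_l(s')\}\le2\cdot2^{-|j-l|/2}.
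$$

For a signed measure $q_j$ on $[0,1]$, we have $\int W_j\,dq_j=q_j[0,1]W_j(0)+\int_0^1q_j[s,1]\,dW_j(s)$. Consequently,

$$
\operatorname{Var}\Big(\sum_j\int W_j\,dq_j\Big)\le C\sum_j\Big\{q_j[0,1]^2+\int_0^1q_j[s,1]^2\,ds\Big\}. \tag{8}
$$

If the $q_j$ are nonnegative with masses $a_j$, this variance lies between $\frac13\sum a_j^2$ and $C\sum a_j^2$.

Put $M_j=\max_sf_j(s)$. Then $\int f_j\,dq_j\le a_jM_j$, with equality for a point mass at the maximum. Together with (7), this shows that every non-crossing alternative satisfies

$$
c\Big(g_h^2+\sum_jM_j^2\Big)\le\mu(h)^2\le C\Big(g_h^2+\sum_jM_j^2\Big). \tag{9}
$$

Finally, let $\Omega$ be the event that $\max_{j,s}|W_j(s)|\le\lambda$ and that each $W_j$ oscillates by at most $\lambda\sqrt{w_k}$ on every cell of every level $k\le K$. The reflection principle and a union bound give

$$
P(\Omega^c)\le CL^{3/2}e^{-c\lambda^2}=o(1).
$$

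We write $\Omega^\pm$ for this event in the two halves.

### S2. The upper bound in (4)

In this section, $g$, $f_j$ and $M_j$ refer to the effects in one half-sample.

**Lemma S1.** Suppose that $f\ge0$ everywhere or $f\le0$ everywhere, and that $|f|\le2\lambda$. Then $EU_k$ is nonnegative or nonpositive, respectively, and for $k\le K$,

$$
\operatorname{Var}U_k\le C\big(\lambda^2L+\sqrt L\,|EU_k|\big).
$$

*Proof.* Put $\eta_{js}=\nabla f_j(s)/\sqrt w$ and $F_{js}=f_j(s)+f_j(s+w)$. The values of $v$ in $U_k$ are independent and bounded by 1 in absolute value. By (6), their means are $\bar v_{js}=\bar v(\eta_{js})\ge0$. Hence

$$
EU_k=\sqrt w\sum_{j,s}F_{js}\bar v_{js}, \tag{10}
$$

which has the stated sign. Moreover,

$$
\operatorname{Var}E(U_k\mid Z^-)\le w\sum_{j,s}F_{js}^2\le16\lambda^2L .
$$

Apply (8) conditionally on $Z^-$. Each tail mass $q_j[s,1]$ is $\sqrt w$ times a combination of the values of $v$ in block $j$, with coefficients in $\{0,1,2\}$. Its second moment is at most $4+4w(\sum_s\bar v_{js})^2$, and hence at most $4+4\sum_s\bar v_{js}^2$. Therefore

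$$
E\operatorname{Var}(U_k\mid Z^-)\le C\Big(L+\sum_{j,s}\bar v_{js}^2\Big).
$$

Since $f$ has one sign, $|F_{js}|\ge\sqrt w\,|\eta_{js}|$. Also $\bar v(\eta)\le|\eta|$. By (10),

$$
\sum_{j,s}\bar v_{js}^2\le w^{-1/2}\sum_{j,s}|F_{js}|\bar v_{js}=\frac{|EU_k|}{w}\le2\sqrt L\,|EU_k|.\qquad∎
$$

**Level.** Let $g\le0$ and $f\le0$. Event (R0) has probability $o(1)$.

The statistic in (R1) has nonpositive mean and variance at most $CL$. Given $Z^-$, the statistic in (R3) has nonpositive mean and variance at most $C\|q\|_2^2$. By Chebyshev's inequality, each of these events has probability at most $C/\lambda^2$.

If $\min f<-2\lambda$, then on $\Omega^+$ the first condition of (R2) fails at every level. Otherwise, Lemma S1 gives

$$
P(U_k>\lambda^2\sqrt L)\le\frac{C(\lambda^2L+\sqrt L\,|EU_k|)}{(\lambda^2\sqrt L+|EU_k|)^2}\le\frac C{\lambda^2}.
$$

There are at most $\lambda$ levels, so the total rejection probability is $o(1)$.

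**Power.** Let $g\ge0$, $f\ge0$ and $\mu(h)^2\ge\lambda^8L^{4/7}$. If $g>2\lambda$ or some $M_j>2\lambda$, then (R0) occurs with probability $1-o(1)$. Assume that neither holds. By (9), $\sum M_j^2\ge c\lambda^8L^{4/7}$.

Put $\theta=L^{-1/14}$. Blocks with $M_j<\theta^3$ contribute at most $L^{4/7}$ to this sum. The range $[\theta^3,2\lambda]$ is covered by at most $\lambda$ dyadic intervals. Hence there are $M\in[\theta^3,2\lambda]$ and a set $J$ of blocks such that

$$
M_j\ge M\quad(j\in J),\qquad |J|M^2\ge c\lambda^7L^{4/7}.
$$

Let $k_0$ and $k_1$ be the smallest integers with

$$
w_{k_0}\le\theta M,\qquad w_{k_1}\le\theta M(M\wedge1).
$$

For large $L$ we have $1\le k_0\le k_1\le K$, because $\theta M<1$ and $\theta M(M\wedge1)\ge\theta^7=L^{-1/2}$.

For $j\in J$, let $s^*$ maximize $f_j$. Choose nested cells containing $s^*$, and let $s_k$ be their left endpoints. Then

$$
M\le f_j(s_{k_0})+\sum_{k=k_0+1}^{k_1}\{f_j(s_k)-f_j(s_{k-1})\}+\{f_j(s^*)-f_j(s_{k_1})\}. \tag{11}
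$$

There are at most $\lambda$ terms on the right. So the same term is at least $d=M/\lambda$ for every $j$ in some set $J'\subset J$ with

$$
|J'|M^2\ge c\lambda^6L^{4/7}=c\lambda^6\sqrt L/\theta. \tag{12}
$$

*Case 1: the first term.* At level $k_0$, the statistic in (R1) has mean at least $|J'|\,d\,\theta M/2\ge c\lambda^5\sqrt L$. Its variance is at most $CL$. Hence (R1) occurs with probability $1-o(1)$.

*Case 2: the term of a level $k\in(k_0,k_1]$.* Every block in $J'$ has a level-$k$ cell with $F_{js}\ge\nabla f_j(s)\ge d$. Since $\bar v(\eta)\ge c(\eta^2\wedge1)$, this cell contributes at least

$$
c\min\{d^3/\sqrt w,\ d\sqrt w\}
$$

to (10). The choices of $M$, $k_0$ and $k_1$ give, for large $L$,

$$
\theta^2M^2\le\frac{\theta M^2}{4\lambda}\le w\le\theta M\le\frac{M^2}{\theta^2}.
$$

The contribution is therefore at least $c\theta M^2/\lambda^3$. All other contributions are nonnegative, so (12) gives $EU_k\ge c\lambda^3\sqrt L$.

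By Lemma S1 and Chebyshev's inequality, $U_k>\lambda^2\sqrt L$ with probability $1-o(1)$. The first condition of (R2) holds on $\Omega^+$ because $f\ge0$.

*Case 3: the last term.* At level $k_1$, we have $\lambda\sqrt w\le\lambda\sqrt\theta\,M\le d/4$ for large $L$. On $\Omega^-$ this gives $q_j\ge d/2$ for $j\in J'$, and hence $\|q\|_2^2\ge cL^{4/7}$.

On the same event, $f\ge0$ implies $f_j(\hat s_j)\ge q_j$ for every $j$. Given $Z^-$, the statistic in (R3) thus has mean at least $\|q\|_2^2$ and standard deviation at most $C\|q\|_2$. Hence (R3) occurs with probability $1-o(1)$. ∎

### S3. A common construction for the lower bounds

Let $f=(f_j)$ be continuous and piecewise linear, with each $f_j$ vanishing at 0 and 1. The corresponding function $\Delta$ is a finite linear combination of the functions $u\mapsto u\wedge u'$, with $u'\in[1,r]$. The same combination of the $\psi_{u'}$ is a score $h_f$ with survival effect $f$, and

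$$
\langle h_f,h_{\tilde f}\rangle=\sum_j\int_0^1f_j'\tilde f_j'\,ds. \tag{13}
$$

We must also control the sign of the binary effect. Let $e=\psi_b+\Pi(-\psi_b)$, where $\Pi$ is the projection on $\mathcal K_s$. By the projection identities and (2),

$$
\|e\|\le1,\qquad \Delta_e\ge0,\qquad g_e\ge1-\rho^2 .
$$

Fix $\kappa=(1-\alpha-\beta)/4$. Call a sequence of finitely supported priors on $f$ *diffuse* if

$$
\sup_{\|k\|\le1}E\langle h_f,k\rangle^2=o(1).
$$

Under a diffuse prior, $g_{h_f}\to0$ in probability. Two facts follow, each holding with prior probability $1-o(1)$:

- If $f\le0$, then both effects of $h_f-\kappa e$ are nonpositive.
- If $f\ge0$, then $h_f+\kappa e$ is a non-crossing alternative, and (9) gives $\mu(h_f+\kappa e)^2\ge c\sum_j(\max f_j)^2$.

To prove $\mathcal E(\mathcal T)\ge cb_L$, it therefore suffices to find a diffuse prior on nonnegative $f$ with two properties:

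- $\sum_j(\max f_j)^2\ge b_L$ with probability $1-o(1)$.
- Every limit of tests in $\mathcal T$ has average power at most $\alpha+2\kappa+o(1)$ against $h_f+\kappa e$.

Our priors use two shapes. Let $B$ equal 1 on $[1/4,3/4]$, vanish at 0 and 1, and be linear on the two remaining intervals. Divide $[1/4,3/4]$ into $m$ equal intervals, and let $b_1,\dots,b_m$ be the symmetric tents of height 1 on them. In the inner product (13), these functions are mutually orthogonal, with $\|B\|^2=8$ and $\|b_i\|^2=8m$.

For $\eta\in(0,1]$, put $M=\eta/\sqrt{8m}$. Given $p\in[0,1]$ and independent Bernoulli$(p)$ variables $\xi_i$, define

$$
f^+_p=M\Big\{pB+\sum_i(\xi_i-p)b_i\Big\},\qquad
f^-_p=M\Big\{-B+\sum_i(\xi_i-p)b_i\Big\}. \tag{14}
$$

Then $f_p^+\ge0\ge f_p^-$. If some $\xi_i=1$, then $\max f_p^+=M$.

### S4. The lower bound in (4)

We use moment matching, following Lepski, Nemirovski and Spokoiny (1999) and Juditsky and Nemirovski (2002). Here the matched moments are those of the *frequency* $p$ of tents within a block. A few blocks with many tents can imitate many blocks with few tents, and only those few blocks then need to be lowered into the null hypothesis.

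Take

$$
m=\lceil L^{2/7}\lambda^{4/3}\rceil,\qquad \eta=m^{-1/4},\qquad N=\lceil\lambda\rceil .
$$

These choices give

$$
LM^2\ge c\lambda^{-2}L^{4/7},\qquad \frac{\lambda^2M}{m}\le\lambda^{-1/3}L^{-1/2}. \tag{15}
$$

**The priors.** For a polynomial $Q$ of degree at most $N$, Markov's inequality for derivatives states that $\max_{[0,1]}|Q'|\le2N^2\max_{[0,1]}|Q|$. So the functional $Q\mapsto Q(1/m)-Q(0)$ has norm at most $2N^2/m$.

The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. Hence there is a finitely supported signed measure $\sigma$ on $[0,1]$ with

$$
\int Q\,d\sigma=Q(1/m)-Q(0)\quad(\deg Q\le N),\qquad |\sigma|([0,1])\le2N^2/m. \tag{16}
$$

Its positive and negative parts $\sigma^\pm$ have the same mass $a\le N^2/m$. For large $L$, $a\le1$.

Under both priors, the blocks are independent and identically distributed.

- *Alternative prior.* Draw $p$ from $(\delta_{1/m}+\sigma^-)/(1+a)$, where $\delta_{1/m}$ is a point mass, and use $f_p^+$.
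- *Null prior.* With probability $1/(1+a)$, use the zero function. Otherwise draw $p$ from $\sigma^+/a$ and use $f_p^-$.

Under the alternative prior, a block has maximum $M$ with probability at least $\{1-\exp(-1)\}/2>0.3$. Thus $\sum_j(\max f_j)^2\ge LM^2/4$ with probability $1-o(1)$.

Under either prior, the coefficient of $B$ is at most $M$ in absolute value. Its expected absolute value is at most $C\lambda^2M/m$. Given $p$, the coefficients of the normalized tents are independent and centered, with variances at most $\eta^2$. Hence

$$
\sup_{\|k\|\le1}E\langle h_f,k\rangle^2\le CL(\lambda^2M/m)^2+8M^2+\eta^2=o(1),
$$

and both priors are diffuse.

**The distance between the mixtures.** Consider one block. Let $G_1,\dots,G_m$ be the observed coordinates along the normalized tents. Write $\|\cdot\|_0$ for the $L^2$ norm under zero shift.

First omit the multiple of $B$ in (14). Given $p$, the likelihood ratio is then $R_p=\prod_i\ell_p(G_i)$, where

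$$
\ell_p(x)=\sum_{l\ge0}\frac{\eta^lc_l(p)}{l!}\mathrm{He}_l(x),\qquad c_l(p)=(1-p)(-p)^l+p(1-p)^l,
$$

and $\mathrm{He}_l$ are the Hermite polynomials. We have $c_0=1$ and $c_1=0$. For complex $|p|\le2$, we also have $|c_l(p)|\le5\cdot3^l$. By orthogonality,

$$
\|R_p\|_0^2\le(1+C\eta^4)^m\le C\qquad(|p|\le2),
$$

because $m\eta^4=1$.

The map $p\mapsto R_p$ is an entire $L^2$-valued function. By Cauchy's estimate, its Taylor polynomial of degree $N$ approximates it on $[0,1]$ within $C2^{-N}\le C/L$. Therefore (16) gives

$$
\Big\|R_{1/m}-R_0-\int R_p\,d\sigma(p)\Big\|_0\le C/L. \tag{17}
$$

Restoring a term $xB$ multiplies $R_p$ by an independent factor $E_x$, with $\|E_x-1\|_0^2=\exp(8x^2)-1$. This changes the likelihood ratio by at most $C|x|$ in norm.

Let $R^+$ and $R^-$ be the one-block mixture likelihood ratios under the two priors. Averaging the last bound, and using (15) and (17), yields

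$$
\|R^+-R^-\|_0\le C\Big(\frac1L+\frac{\lambda^2M}m\Big)=o(L^{-1/2}).
$$

The null prior gives mass at least $1/2$ to the zero function, so $R^-\ge1/2$. The one-block chi-square divergence is therefore at most $2\|R^+-R^-\|_0^2=o(1/L)$.

By (13), different blocks involve independent Gaussian coordinates. The full divergence is thus $\{1+o(1/L)\}^L-1=o(1)$, and the total variation distance is $o(1)$.

Adding $\kappa e$ under the alternative and subtracting it under the null increases this distance by at most $2\kappa$. A limit of tests in $\mathcal T_\le$ has average rejection probability at most $\alpha+o(1)$ under the shifted null prior. Its average power is therefore at most $\alpha+2\kappa+o(1)$. Section S3 and (15) complete the proof. ∎

### S5. Proof of (5)

**Upper bound.** The statistic $V$ is the supremum of $\sum_ja_jZ_j(s_j)$ over $s_j\in[0,1]$ and nonnegative vectors $(a_j)$ of norm at most 1. By (8) and the Gaussian Poincaré inequality, $\operatorname{Var}V\le C$ for every $f$. It follows that

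$$
E\{V-(EV^2)^{1/2}\}^2\le C. \tag{18}
$$

So the monotone test of Section 4.1 has level $\alpha$ when $C_1$ is large enough. Also $v_0\le C\sqrt L$.

Let $f\ge0$, and let $s^*$ maximize $f_j$. Consider the event

$$
W_j(0)\ge1,\qquad \max_sW_j(s)-W_j(s^*)\le M_j/2 .
$$

The variable $W_j(0)$ and the increments on the two sides of $s^*$ are independent. By the reflection principle, the event has probability at least $c(M_j\wedge1)^2$.

On this event, $\max Z_j\ge\max W_j+M_j/2$ and $\max W_j\ge1$. Off it, we still have $\max Z_j\ge\max W_j$. Hence

$$
EV^2-v_0^2\ge c\sum_j\min(M_j^3,M_j^2). \tag{19}
$$

Suppose that $\sum M_j^2\ge2xL^{2/3}$, with $x\ge1$. Either the blocks with $M_j\ge1$ or those with $M_j<1$ supply half of this sum. In both cases the sum in (19) is at least $x\sqrt L$; the second case uses Hölder's inequality.

For large enough $x$, the bound $v_0\le C\sqrt L$ and (18) give power at least $1-\beta$. If instead $g_h$ is large, $Z_b$ gives this power. By (9), one of these cases applies whenever $\mu(h)^2\ge CL^{2/3}$.

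**Lower bound.** Use independent copies of $f_p^+$ in the blocks, with

$$
m=\lceil L^{1/3}\rceil,\qquad p=1/m,\qquad \eta=1/\lambda .
$$

With probability $1-o(1)$, we have $\sum_j(\max f_j)^2\ge LM^2/4\ge c\lambda^{-2}L^{2/3}$. Since $L(pM)^2\le\lambda^{-2}$ and $\eta=o(1)$, the prior is diffuse.

We dominate this mixture by a small deterministic shift. Under the mixture of the $h_f$, each normalized tent coordinate equals $Y-p\eta$, where $Y$ has law $(1-p)N(0,1)+pN(\eta,1)$.

Couple $Y$ with a standard normal $G$ by matching quantiles. Then $0\le Y-G\le\eta$, and

$$
\Phi(Y)-\Phi(G)=p\{\Phi(Y)-\Phi(Y-\eta)\}.
$$

If $|Y|\le\lambda$, the normal density varies by a factor of at most $\exp(2)<8$ on $[Y-\eta,Y]$. In that case $Y-G\le8p\eta$.

The displacements $D=Y-p\eta-G$ are thus independent, centered and bounded by $\eta$ in absolute value. With probability $1-o(1)$, all $Lm$ of them are at most $7p\eta$.

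Use the variables $G$ as the tent coordinates of a centered process $\mathbb G$, leaving the orthogonal noise unchanged. Since $\sum_ib_i\le B$, with probability $1-o(1)$ the mixture observations satisfy

$$
Z_j\le W_j+8pMB\qquad\text{for every }j.
$$

The binary observation differs from $\mathbb G(\psi_b)$ by a variable whose second moment is at most $8L(pM)^2+\eta^2=o(1)$.

Let $h'$ be the score of Section S3 with effect $8pMB$ in every block. Then $\|h'\|=o(1)$. Recall that $\Delta_e\ge0$ and $g_e\ge1-\rho^2$. With probability $1-o(1)$, the whole vector $(Z_b,Z_1,\dots,Z_L)$ under the mixture of $h_f+\kappa e$ therefore lies below the coupled vector under $h'+2\kappa e$.

By monotonicity, the average power is at most the power at $h'+2\kappa e$. This is at most $\alpha+2\kappa+o(1)$. Section S3 completes the proof. ∎

### S6. Proof of (3)

Both arguments are standard in minimax testing (Ingster and Suslina, 2003).

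**Lower bound.** Take $f_j=\xi_jB$, where the $\xi_j$ are independent Bernoulli variables with mean $p=L^{-1/2}/\lambda$. This prior is diffuse, and $\sum\xi_j\ge\sqrt L/(2\lambda)$ with probability $1-o(1)$. The chi-square divergence of its mixture from zero shift is

$$
\big[1+p^2\{\exp(8)-1\}\big]^L-1=o(1).
$$

The average power against $h_f+\kappa e$ is thus at most $\alpha+\kappa+o(1)$, and Section S3 applies.

**Upper bound.** Use the full sample, and reject if any of the following holds:

- $Z_b>\lambda$ or $\max_{j,s}Z_j(s)>\lambda$.
- Some $Z_j$ oscillates by more than $\lambda\sqrt{w_K}$ on a cell of level $K$.
- At some level $k\le K$, $\ w^{-1}\sum_j\sum_{s\in\mathcal G_k}\{\nabla Z_j(s)\}^2>L/w+\lambda\sqrt{L/w}$.

The last statistic is chi-square with $L/w$ degrees of freedom and noncentrality $D_k/w$, where $D_k=\sum_{j,s}\{\nabla f_j(s)\}^2$. Under equality, Chebyshev's inequality and the bound on $P(\Omega^c)$ give level $o(1)$.

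The same tools give power $1-o(1)$ unless all of the following hold:

- $g_h\le2\lambda$, and $M_j\le2\lambda$ for every $j$.
- Each $f_j$ oscillates by at most $2\lambda\sqrt{w_K}$ on every cell of level $K$.
- $D_k\le2\lambda\sqrt L$ for every $k\le K$.

Suppose that they do. The recursion $f_{j+1}(0)=\gamma^{-1/2}f_j(1)$ gives $\sum_jf_j(0)^2\le C\{f_1(0)^2+D_0\}$. Telescoping as in (11), from level 0 to level $K$, and applying Minkowski's inequality, we obtain

$$
\Big(\sum_jM_j^2\Big)^{1/2}\le C\lambda+C\sum_{k=0}^K\sqrt{D_k}+2\lambda\sqrt{Lw_K}\le C\lambda^{3/2}L^{1/4}.
$$

By (9), $\mu(h)^2\le C\lambda^3\sqrt L$, which is less than $\lambda^4\sqrt L$ for large $L$. ∎
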